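\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[subsection]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for Multi-Agent\\
Emphatic Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of almost sure convergence for the
consensus-based emphatic temporal difference algorithm of Suttle et al., the
main theorem behind their multi-agent off-policy actor-critic method. One
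Lyapunov inequality and the Robbins--Siegmund theorem yield stability,
consensus, and convergence together. The theorem needs a correction: its
original proof takes the eligibility traces to be bounded, and a one-state
example shows that the unqualified statement is false. The new proof covers
almost every sample path with bounded traces, for all of the original
stepsizes, and it covers every model when the stepsizes are $O(1/t)$. Under
explicit nondegeneracy hypotheses, the condition it uses is also necessary for
convergence.
\end{abstract}

\section{Introduction}\label{intro}

In distributed multi-agent reinforcement learning, agents with private rewards
learn a common value function or policy by exchanging estimates over a network.
On-policy actor-critic methods for this setting are analyzed in \cite{zhang},
finite-time bounds for distributed temporal difference learning are given in
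\cite{doan}, and weak convergence of off-policy variants is studied in
\cite{stankovic}. Suttle, Yang, Zhang, Wang, Ba\c{s}ar, and Liu \cite{suttle}
propose an off-policy actor-critic method whose critic combines consensus with
emphatic temporal difference learning, or ETD($\lambda$) \cite{sutton16}. Their
main theorem \cite[Theorem~6.1]{suttle}, on which their analysis of the actor
rests, asserts that for a fixed target policy the agents almost surely (a.s.)
reach consensus on the solution of a projected Bellman equation.

The existing proofs rely on substantial theory, even for one agent. Yu
\cite{yu15} proves that the states and traces form an ergodic Markov chain on a
noncompact space, and then uses the ordinary differential equation (ODE) method
with stepsizes of order $1/t$. Liu, Chen, and Zhang \cite{liu25} combine Yu's
ergodic results with an extension of the Borkar--Meyn stability theorem. The
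multi-agent argument in \cite{suttle} treats consensus, convergence of the
average, and boundedness in three separate lemmas, and imports Yu's ergodicity
theorem, a stability theorem from \cite{zhang}, and the ODE method. It also
infers from ergodicity that the traces are a.s.\ bounded. That inference is
invalid, and the traces are known to be unbounded in simple examples
\cite{yu16}.

In this paper, we replace these steps with a single inequality. Although the
traces live in a noncompact space, their conditional means obey a stable,
finite-dimensional linear recursion. The entire future bias of the updates can
therefore be added to a quadratic Lyapunov function, at a cost per step of the
order of $(\text{stepsize}\times\text{trace})^2$. The algorithm converges
whenever these costs are summable. Apart from geometric convergence of a finite
Markov chain, the only result the proof imports is the Robbins--Siegmund
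theorem. We do not prove the unqualified statement printed in \cite{suttle},
because it is false. We prove that statement under the bounded-trace premise of
its original proof, extend it to unbounded traces, and show that in
nondegenerate models it fails wherever our summability condition fails.

The tools we combine are known. Adding the future bias to a Lyapunov function
is Kushner's perturbed Lyapunov function method \cite{kushner}, a relative of
the Poisson equation method \cite{bmp}. The closest use we know is that of Liu,
Xie, and Zhang \cite{liu26}, who obtain an almost supermartingale in this way
for a single agent, under uniform Lipschitz bounds that unbounded traces
violate. Joint control of the average and the disagreement appears in
\cite{bianchi} and, with Markovian noise, in \cite{wai,zeng}. The limiting mean
of the ETD($\lambda$) update and its negative definiteness are due to
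\cite{sutton16}; we include the short derivations. The trade-off between noise
moments and stepsizes, which underlies our counterexample, is studied for other
recursions in \cite{kouritzin,nguyen}. Our contribution is to bound the
perturbation by the current trace along each sample path. This removes the need
for ergodic theory or moment estimates for the traces, and allows the network
to be handled in the same inequality.

Sections \ref{model} and \ref{etd} fix the model and the equation to be solved.
Section \ref{algs} describes the algorithm and the counterexample. Section
\ref{results} states the assumptions and results, and Section \ref{conclusions}
concludes. The proofs are in Appendix \ref{proofs}, and the classical facts they
use are stated in Appendix \ref{existing}. Numbered references to \cite{suttle}
follow its arXiv version.

\section{Model Formulation}\label{model}

We use the model of \cite{suttle}. Agents $i=1,\dots,n$ share a finite state
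space $S$ and have a finite joint action space $A=\prod_i A^i$. At time $t$
they draw a joint action $a_t$ from the behavior policy $\mu(\cdot|s_t)$. The
next state $s_{t+1}$ and the reward vector $r_{t+1}=(r^i_{t+1})_i$ are then
drawn from a law depending only on $(s_t,a_t)$. The transition probabilities
are $P(s'|s,a)$, and the rewards are uniformly bounded. The team reward is
$\bar r_{t+1}=\frac1n\sum_i r^i_{t+1}$, with conditional mean
$\bar r(s_t,a_t)$.

The agents wish to evaluate a fixed target policy $\pi$ with discount factor
$\gamma\in(0,1)$. The state transition matrices $P_\mu$ and $P_\pi$ of the two
policies are irreducible and aperiodic. The row vector $d$ is the stationary
distribution of $P_\mu$, and $r_\pi(s)=\sum_a\pi(a|s)\bar r(s,a)$. We write
$\rho(s,a)=\pi(a|s)/\mu(a|s)$ and $\rho_t=\rho(s_t,a_t)$.

Agent $i$ approximates the value of $s$ by $\phi(s)^T\omega^i$, where
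$\phi(s),\omega^i\in\R^k$. The matrix $\Phi$ has rows $\phi(s)^T$, and
$\phi_t=\phi(s_t)$. Communication at time $t$ is described by a nonnegative,
possibly random matrix $C_t=[c_t(i,j)]$ supported on the current network.

Let $\F_t$ be generated by $s_0$ and by $(a_u,r_{u+1},s_{u+1},C_u)$ for $u<t$,
and let $E_t=E[\,\cdot\mid\F_t]$. The sampling rules above hold conditionally
on $\F_t$. All norms are Euclidean.

\section{Emphatic Temporal Difference Learning}\label{etd}

Fix $\lambda\in[0,1]$. The traces of ETD($\lambda$) start from $F_0=M_0=1$ and
$e_0=\phi_0$, and evolve by
\begin{equation}\label{traces}
F_t=1+\gamma\rho_{t-1}F_{t-1},\qquad
M_t=\lambda+(1-\lambda)F_t,\qquad
e_t=\gamma\lambda\rho_{t-1}e_{t-1}+M_t\phi_t .
\end{equation}
They are $\F_t$-measurable, and $1\le M_t\le F_t$. Set
\[
P^\lambda=I-(I-\gamma\lambda P_\pi)^{-1}(I-\gamma P_\pi),\qquad
m=d(I-P^\lambda)^{-1},\qquad \overline M=\diag(m).
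\]
The projected Bellman equation of ETD($\lambda$) is
\begin{equation}\label{bellman}
C\omega+b=0,\qquad
C=-\Phi^T\overline M(I-P^\lambda)\Phi,\qquad
b=\Phi^T\overline M(I-\gamma\lambda P_\pi)^{-1}r_\pi .
\end{equation}
When $\Phi$ has full column rank, $C$ is negative definite
(Lemma \ref{lem:mean}), so \eqref{bellman} has the unique solution
$\omega^*=-C^{-1}b$.

\section{Algorithm}\label{algs}

\subsection{Multi-agent Algorithm}

Starting from any deterministic $\omega^i_0$, each agent takes an
ETD($\lambda$) step with its own reward and then averages with its neighbors:
\begin{equation}\label{update}
\omega^i_{t+1}=\sum_j c_t(i,j)\bigl(\omega^j_t+\beta_t\rho_t\delta^j_te_t\bigr),
\qquad
\delta^j_t=r^j_{t+1}+(\gamma\phi_{t+1}-\phi_t)^T\omega^j_t .
\end{equation}
The algorithm displayed in \cite[Section~5]{suttle} omits the factor
$\rho_{t-1}$ from $e_t$. The proof there specifies the standard trace
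\eqref{traces}, to which \eqref{bellman} belongs, and we follow the proof.

\subsection*{Unbounded Trace Issue}

The following instance satisfies the assumptions of \cite{suttle}, yet its
agents a.s.\ fail to reach consensus. Take one state with $\phi=1$, and two
agents with actions $\{0,1\}$ and constant rewards $r^1=1$ and $r^2=0$. The
agents choose action $1$ independently, with probability $1/2$ under $\mu$ and
$5/6$ under $\pi$. Let
\[
\gamma=0.9,\qquad \lambda=0,\qquad \beta_t=(t+1)^{-0.6},\qquad
C_t=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix}.
\]
Since $\lambda=0$, both versions of the trace give $e_t=F_t$. The gap
$g_t=\omega^1_t-\omega^2_t$ satisfies
\[
2g_{t+1}=g_t+\beta_t\rho_tF_t\,(1-0.1\,g_t),
\]
so $g_t\to0$ would force $\beta_t\rho_tF_t\to0$.

The joint action $(1,1)$ has probability $1/4$ and gives $\gamma\rho_t=5/2$.
Split the time interval $[\ell4^\ell,2\ell4^\ell)$ into $4^\ell$ blocks of
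length $\ell$. With probability $1-(1-4^{-\ell})^{4^\ell}\ge1/2$, some block
contains only the action $(1,1)$. The intervals are disjoint, so by
independence this happens for infinitely many $\ell$, a.s. At the last time $t$
of such a block,
\[
\gamma\beta_t\rho_tF_t\ge(2\ell4^\ell)^{-0.6}(5/2)^\ell .
\]
The right side tends to infinity because $4^{0.6}<5/2$. Hence $g_t\not\to0$
a.s., and any correct form of the theorem must restrict the traces or the
stepsizes.

\section{Theoretical Results}\label{results}

\subsection{Assumptions}\label{assumptions}

The following are the assumptions used for the critic in \cite{suttle}, less
the lower bound on the positive entries of $C_t$, which we do not need. They
are in force throughout.

\begin{assumption}\label{a:network}
Given $\F_t$, the matrix $C_t$ is independent of $(a_t,r_{t+1},s_{t+1})$.
Moreover, $C_t\one=\one$, $\one^TE_t[C_t]=\one^T$, and the spectral norm of
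$E_t[C_t^T(I-\one\one^T/n)C_t]$ is at most a constant $\sigma<1$.
\end{assumption}

\begin{assumption}\label{a:features}
The matrix $\Phi$ has full column rank.
\end{assumption}

\begin{assumption}\label{a:steps}
The stepsizes are deterministic and positive, with $\sum_t\beta_t=\infty$,
$\sum_t\beta_t^2<\infty$, and $\beta_{t+1}/\beta_t\to1$.
\end{assumption}

\begin{assumption}\label{a:ratio}
We have $\mu(a|s)>0$ for all $(s,a)$, and every agent knows $\rho_t$ exactly.
\end{assumption}

Assumption \ref{a:network} is written in the conditional form in which it is
applied in \cite[Lemmas~A.1 and~A.2]{suttle}; see also
\cite[Assumption~1]{bianchi}. Conditions on unconditional means would not
suffice, since they allow everyone to copy forever a single agent chosen
uniformly at time $0$.

\subsection{Convergence}\label{convergence}

Define the effective stepsize $\eta_t$ and the event $\Ev$ by
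\[
\eta_t=\beta_t\bigl(M_t+\norm{e_t}\bigr),\qquad
\Ev=\Bigl\{\sum_t\eta_t^2<\infty\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Almost surely on $\Ev$, multi-agent ETD($\lambda$) reaches consensus on the
unique solution of \eqref{bellman}; that is, $\omega^i_t\to\omega^*$ for
every $i$.
\end{theorem}

\noindent The proof is in Appendix \ref{proof:main}.

To check the condition in advance, let $\Lambda(p)$, for $p\ge1$, be the
spectral radius of the matrix
\[
L_p(s,s')=\gamma^p\sum_a\mu(a|s)\rho(s,a)^pP(s'|s,a).
\]

\begin{corollary}\label{cor:main}
The conclusion of Theorem \ref{thm:main} holds
\begin{enumerate}
\item[(a)] a.s.\ on the event $\{\sup_t\norm{e_t}<\infty\}$;
\item[(b)] a.s., if $\Lambda(p)<1$ and $\sum_t\beta_t^p<\infty$ for some
$p\in(1,2]$;
\item[(c)] a.s.\ in every model, if $\beta_t=O(1/t)$.
\end{enumerate}
\end{corollary}

\noindent See Appendix \ref{proof:cor}. Part (a) is \cite[Theorem~6.1]{suttle}
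with the premise of its proof made explicit. Part (b) with $p=2$ gives that
theorem for all of its stepsizes whenever $\Lambda(2)<1$. For $n=1$, part (c)
recovers the a.s.\ convergence theorem of \cite{yu15} in the present model.
Yu's model is more general; for example, it allows state-dependent discounting
and interest.

The next result shows that, in nondegenerate models, restricting to $\Ev$ loses
nothing.

\begin{theorem}\label{thm:converse}
Suppose that
\begin{enumerate}
\item[(i)] some vector $\Phi v$ has only positive entries;
\item[(ii)] for some state $s$, the weighted temporal difference
$\rho_t\bigl(\bar r_{t+1}+(\gamma\phi_{t+1}-\phi_t)^T\omega^*\bigr)$ is not
a.s.\ zero given $s_t=s$;
\item[(iii)] $\Lambda(2)\ne1$.
\end{enumerate}
Then the event that $\omega^i_t\to\omega^*$ for all $i$ equals $\Ev$ up to a
null set.
\end{theorem}

\noindent See Appendix \ref{proof:converse}. Condition (i) holds for tabular
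features and whenever there is a constant feature. Condition (ii) excludes a
noiseless exact fit. Since $\Lambda(2)$ is proportional to $\gamma^2$,
condition (iii) excludes at most one discount factor.

These results concern a fixed target policy. We do not reprove the actor
statement \cite[Theorem~6.2]{suttle}, which asserts convergence to
asymptotically stable equilibria and needs further hypotheses of its own. For
example, take one agent, one state, actions $a\in\{0,1\}$ with reward $a$, and
$\pi_\theta(1)=(2-\cos\theta)/4$ for $\theta\in[-4,4]$. The score function
vanishes at the prescribed initial value $\theta_0=0$, so the actor stays
there. That point is unstable, because the mean update is a positive multiple
of $\sin\theta$.

\section{Conclusions}\label{conclusions}

We have derived stability, consensus, and convergence of multi-agent
ETD($\lambda$) from one inequality, valid for bounded and unbounded traces
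alike. The quantity that needs to be square summable is the product of the
stepsize and the trace. Directions for further work include the cases left out
of Theorem \ref{thm:converse} and a treatment of the coupled actor-critic
recursion along the same lines.

\begin{thebibliography}{99}

\bibitem{bmp}
A.~Benveniste, M.~M\'etivier, and P.~Priouret.
\emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{bianchi}
P.~Bianchi, G.~Fort, and W.~Hachem.
Performance of a distributed stochastic approximation algorithm.
\emph{IEEE Transactions on Information Theory}, 59(11), 2013. arXiv:1203.1505.

\bibitem{doan}
T.~T. Doan, S.~T. Maguluri, and J.~Romberg.
Finite-time performance of distributed temporal difference learning with linear
function approximation. arXiv:1907.12530, 2019.

\bibitem{kouritzin}
M.~A. Kouritzin and S.~Sadeghi.
Convergence rates and decoupling in linear stochastic approximation algorithms.
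\emph{SIAM Journal on Control and Optimization}, 53, 2015.

\bibitem{kushner}
H.~J. Kushner and G.~G. Yin.
\emph{Stochastic Approximation and Recursive Algorithms and Applications}.
Second edition, Springer, 2003.

\bibitem{liu25}
S.~D. Liu, S.~Chen, and S.~Zhang.
The ODE method for stochastic approximation and reinforcement learning with
Markovian noise. \emph{Journal of Machine Learning Research}, 26:1--76, 2025.

\bibitem{liu26}
X.~Liu, Z.~Xie, and S.~Zhang.
Almost sure convergence rates of stochastic approximation and reinforcement
learning via a Poisson-Moreau drift. arXiv:2605.07104, 2026.

\bibitem{nguyen}
H.~H. Nguyen, Q.~Nguyen, A.~D. Nguyen, and S.~T. Maguluri.
Almost sure convergence of nonlinear stochastic approximation: An interplay of
noise and step size. arXiv:2602.10580, 2026.

\bibitem{rs}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some
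applications. In \emph{Optimizing Methods in Statistics}, pages 233--257.
Academic Press, 1971.

\bibitem{stankovic}
M.~S. Stankovi\'c, M.~Beko, and S.~S. Stankovi\'c.
Distributed consensus-based multi-agent temporal-difference learning.
\emph{Automatica}, 151, 2023.

\bibitem{suttle}
W.~Suttle, Z.~Yang, K.~Zhang, Z.~Wang, T.~Ba\c{s}ar, and J.~Liu.
A multi-agent off-policy actor-critic algorithm for distributed reinforcement
learning. arXiv:1903.06372, 2019.

\bibitem{sutton16}
R.~S. Sutton, A.~R. Mahmood, and M.~White.
An emphatic approach to the problem of off-policy temporal-difference learning.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{wai}
H.-T. Wai.
On the convergence of consensus algorithms with Markovian noise and gradient
bias. arXiv:2008.07841, 2020.

\bibitem{williams}
D.~Williams. \emph{Probability with Martingales}.
Cambridge University Press, 1991.

\bibitem{yu15}
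H.~Yu. On convergence of emphatic temporal-difference learning.
In \emph{Conference on Learning Theory}, 2015. Full version: arXiv:1506.02582.

\bibitem{yu16}
H.~Yu. Some simulation results for emphatic temporal-difference learning
algorithms. arXiv:1605.02099, 2016.

\bibitem{zeng}
S.~Zeng, T.~T. Doan, and J.~Romberg.
Finite-time convergence rates of decentralized stochastic approximation with
applications in multi-agent and multi-task learning. arXiv:2010.15088, 2020.

\bibitem{zhang}
K.~Zhang, Z.~Yang, H.~Liu, T.~Zhang, and T.~Ba\c{s}ar.
Fully decentralized multi-agent reinforcement learning with networked agents.
In \emph{International Conference on Machine Learning}, 2018.

\end{thebibliography}

\appendix
\section{Appendix}\label{proofs}

Below, $K$ denotes a finite deterministic constant that does not depend on time
and may change from line to line. The ratios $\rho_t$ are uniformly bounded.
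The traces and iterates at each fixed time are therefore bounded random
variables, and all expectations we take exist.

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

We need one estimate for the traces and one for the network. The average of the
agents' update directions is $B_t(\frac1n\sum_i\omega^i_t)+b_t$, where
\[
B_t=\rho_te_t(\gamma\phi_{t+1}-\phi_t)^T,\qquad b_t=\rho_te_t\bar r_{t+1}.
\]

\begin{lemma}\label{lem:mean}
There are $q\in(0,1)$ and $c>0$ such that, for all $u\ge t$ and $y\in\R^k$,
\[
\norm{E_tB_u-C}+\norm{E_tb_u-b}\le Kq^{u-t}\bigl(M_t+\norm{e_t}\bigr),
\qquad 2y^TCy\le-c\norm{y}^2 .
\]
\end{lemma}

\begin{proof}
Let $\chi_u$ be the indicator row vector of $s_u$. Importance sampling gives
$E_u\rho_u=1$, $E_u[\rho_u\chi_{u+1}]=\chi_uP_\pi$, and
$E_u[\rho_u\bar r_{u+1}]=\chi_ur_\pi$. By \eqref{traces},
$M_{u+1}=1+\gamma\rho_u(M_u-\lambda)$. Hence $d_u=E_t\chi_u$,
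$m_u=E_t[M_u\chi_u]$, and $Z_u=E_t[e_u\chi_u]$ satisfy
\[
d_{u+1}=d_uP_\mu,\quad
m_{u+1}=d_{u+1}+\gamma(m_u-\lambda d_u)P_\pi,\quad
Z_{u+1}=\gamma\lambda Z_uP_\pi+\Phi^T\diag(m_{u+1}).
\]
This linear recursion fixes $(d,m,Z)$, where
$Z=\Phi^T\overline M(I-\gamma\lambda P_\pi)^{-1}$. On deviations from that
point it is block triangular. Its diagonal blocks are right multiplication by
$P_\mu$ on zero-sum vectors, by $\gamma P_\pi$, and by $\gamma\lambda P_\pi$,
and each has spectral radius below $1$. The deviation at $u=t$ has norm at most
$K(M_t+\norm{e_t})$, so $\norm{Z_u-Z}\le Kq^{u-t}(M_t+\norm{e_t})$ for some
$q\in(0,1)$. The first claim follows because
\[
E_tB_u-C=(Z_u-Z)(\gamma P_\pi-I)\Phi,\qquad E_tb_u-b=(Z_u-Z)r_\pi .
\]

For the second claim,
$P^\lambda=\gamma(1-\lambda)(I-\gamma\lambda P_\pi)^{-1}P_\pi$ is nonnegative
with row sums below $1$. Thus $m\ge0$, and $mP^\lambda=m-d$ by definition. For
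$f=\Phi y$,
\[
2f^T\overline MP^\lambda f
\le\sum_{s,s'}m(s)P^\lambda(s,s')\bigl(f(s)^2+f(s')^2\bigr)
\le2f^T\overline Mf-\sum_sd(s)f(s)^2 .
\]
Therefore $2y^TCy\le-\sum_sd(s)f(s)^2\le-c\norm{y}^2$, since $d>0$ and $\Phi$
has full column rank.
\end{proof}

For $x=(x^1,\dots,x^n)\in(\R^k)^n$, put $\avg{x}=\frac1n\sum_ix^i$ and
$x_\perp=x-\one\otimes\avg{x}$. Let $H_t=C_t\otimes I$, and define the positive
definite quadratic form
\[
V(x)=\norm{\avg{x}}^2+\kappa\norm{x_\perp}^2,\qquad \kappa=3/(1-\sigma).
\]

\begin{lemma}\label{lem:network}
If $x$ and $R$ are bounded random vectors and $x$ is $\F_t$-measurable, then
\[
E_tV(H_tx+R)\le V(x)-\norm{x_\perp}^2+2\avg{x}^TE_t\avg{R}+(1+\kappa)E_tV(R).
\]
\end{lemma}

\begin{proof}
Row stochasticity gives $H_tx=\one\otimes\avg{x}+z$ with $z=H_tx_\perp$, and
also $\norm{\avg{z}}\le\norm{x_\perp}$. By Assumption \ref{a:network},
$E_t\avg{z}=0$ and $E_t\norm{z_\perp}^2\le\sigma\norm{x_\perp}^2$. Hence
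$E_tV(z)\le(1+\kappa\sigma)\norm{x_\perp}^2=(\kappa-2)\norm{x_\perp}^2$. Now
take $E_t$ in
\begin{align*}
V(H_tx+R)&=\norm{\avg{x}}^2+2\avg{x}^T\avg{z+R}+V(z+R)\\
&\le\norm{\avg{x}}^2+2\avg{x}^T\avg{z+R}+(1+1/\kappa)V(z)+(1+\kappa)V(R),
\end{align*}
and use $(1+1/\kappa)(\kappa-2)\le\kappa-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x_t=(\omega^i_t-\omega^*)_i$, and write
\[
y_t=\avg{x_t},\qquad D_t=\norm{(x_t)_\perp},\qquad N_t=(1+V(x_t))^{1/2}.
\]
The update \eqref{update} reads
\begin{equation}\label{error}
x_{t+1}=H_tx_t+R_t,\qquad R_t=\beta_t\rho_tH_t(\delta_t\otimes e_t),
\end{equation}
where $\delta_t=(\delta^i_t)_i$ and $\norm{R_t}\le K\eta_tN_t$. Put
$\xi_u(y)=(B_u-C)(y+\omega^*)+b_u-b$. Assumption \ref{a:network} and
$C\omega^*+b=0$ give
\[
E_t\avg{R_t}=\beta_tE_t[B_t(y_t+\omega^*)+b_t]
=\beta_t\bigl(Cy_t+E_t\xi_t(y_t)\bigr).
\]
The two lemmas then yield
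\begin{equation}\label{drift}
E_tN_{t+1}^2\le N_t^2-D_t^2-c\beta_t\norm{y_t}^2
+2\beta_ty_t^TE_t\xi_t(y_t)+K\eta_t^2N_t^2 .
\end{equation}

We cancel the term containing $\xi_t$ with the quadratic polynomial
\[
Q_t(y)=2\sum_{u\ge t}\beta_u\,y^TE_t\xi_u(y).
\]
Since $\beta_{t+1}/\beta_t\to1$, we have $\beta_u\le Kq^{-(u-t)/2}\beta_t$ for
$u\ge t$. By Lemma \ref{lem:mean}, the series converges, and the coefficients
of $Q_t$ are $\F_t$-measurable and bounded in absolute value by $K\eta_t$. The
tower property, applied to the coefficients, gives
\begin{equation}\label{cancel}
E_tQ_{t+1}(y_t)=Q_t(y_t)-2\beta_ty_t^TE_t\xi_t(y_t).
\end{equation}
Next, $\eta_{t+1}\le K\eta_t$ by \eqref{traces}, and
$\norm{y_{t+1}-y_t}\le D_t+K\eta_tN_t$ by \eqref{error}. On $\{\eta_t\le1\}$ we
also have $1+\norm{y_t}+\norm{y_{t+1}}\le KN_t$, so that
\begin{equation}\label{shift}
|Q_{t+1}(y_{t+1})-Q_{t+1}(y_t)|\le K\eta_tN_t(D_t+\eta_tN_t)
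\le\tfrac12D_t^2+K\eta_t^2N_t^2 .
\end{equation}
Adding \eqref{drift}, \eqref{cancel}, and the conditional expectation of
\eqref{shift}, we find that $W_t=N_t^2+Q_t(y_t)$ satisfies
\begin{equation}\label{key}
E_tW_{t+1}\le W_t-\tfrac12D_t^2-c\beta_t\norm{y_t}^2+K\eta_t^2N_t^2
\qquad\text{on }\{\eta_t\le1\}.
\end{equation}

We have $|W_t-N_t^2|\le K\eta_tN_t^2$ and $\eta_{t+1}\le K\eta_t$. So there is
a constant $\bar\eta\in(0,1]$ such that $\eta_t\le\bar\eta$ implies
$W_t\ge N_t^2/2$ and $W_{t+1}\ge0$. Fix $t_0$, and for $t\ge t_0$ let $J_t$ be
the indicator of $\{\max_{t_0\le u\le t}\eta_u\le\bar\eta\}$. Then
$J_tW_t\ge0$ and $J_{t+1}W_{t+1}\le J_tW_{t+1}$, so \eqref{key} gives
\[
E_t[J_{t+1}W_{t+1}]\le(1+K\eta_t^2)J_tW_t
-J_t\bigl(\tfrac12D_t^2+c\beta_t\norm{y_t}^2\bigr).
\]
Apply Theorem \ref{thm:rs} for each $t_0$. On $\Ev$ we have $\eta_t\to0$, so
$J_t\equiv1$ for some $t_0$. Thus, a.s.\ on $\Ev$, the sequence $W_t$ has a
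finite limit and $\sum_t(D_t^2+\beta_t\norm{y_t}^2)<\infty$. In particular
$D_t\to0$, which is consensus. Since $W_t/N_t^2\to1$, the sequence
$\norm{y_t}^2=N_t^2-1-\kappa D_t^2$ converges. Its limit is zero because
$\sum_t\beta_t=\infty$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}\label{proof:cor}

We first record three facts about the traces. By \eqref{traces},
$F_t=\gamma\lambda\rho_{t-1}F_{t-1}+M_t$, which is the recursion for $e_t$ with
$\phi\equiv1$. By induction,
\begin{equation}\label{hull}
e_t/F_t\text{ lies in the convex hull of }\{\phi(s):s\in S\},
\qquad\text{so}\qquad\eta_t\le K\beta_tF_t .
\end{equation}
The matrix $L_p$ has the same support as $P_\pi$, so it has a positive right
eigenvector $h_p$ for $\Lambda(p)$. That is,
\begin{equation}\label{perron}
E_t[(\gamma\rho_t)^ph_p(s_{t+1})]=\Lambda(p)h_p(s_t).
\end{equation}

\begin{lemma}\label{lem:spread}
Let $w_t\equiv1$ or $w_t=\beta_t$. Almost surely, if $w_tF_t$ is unbounded,
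then it is unbounded along the visits to every state.
\end{lemma}

\begin{proof}
Suppose $\pi(a|s)P(s'|s,a)>0$. At each visit to $s$, the outcome
$(a_t,s_{t+1})=(a,s')$ has a fixed positive conditional probability, and it
gives $w_{t+1}F_{t+1}\ge w_tF_t/K$. Apply Theorem \ref{thm:levy}, for each
integer $\ell$, to the events
$\{s_t=s,\ w_tF_t\ge\ell,\ a_t=a,\ s_{t+1}=s'\}$. It shows that unboundedness
along the visits to $s$ a.s.\ passes to $s'$. The claim follows because $S$ is
finite and $P_\pi$ is irreducible.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
In each case we show that $\Ev$ occurs.

(a) Since $\sum_t\beta_t^2<\infty$, it suffices to bound $M_t$. If $\lambda=1$,
then $M_t=1$. Otherwise, $M_t\phi_t=e_t-\gamma\lambda\rho_{t-1}e_{t-1}$ is
bounded, so $F_t\le M_t/(1-\lambda)$ is bounded along the visits to a state
with $\phi(s)\ne0$. By Lemma \ref{lem:spread}, $F_t$ is bounded, and hence so
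is $M_t$.

(b) Choose $\epsilon>0$ with $(1+\epsilon)\Lambda(p)<1$. The inequality
$(1+z)^p\le(1+\epsilon)z^p+K$ for $z\ge0$, together with \eqref{perron}, gives
\[
E[F_{t+1}^ph_p(s_{t+1})]\le(1+\epsilon)\Lambda(p)\,E[F_t^ph_p(s_t)]+K .
\]
Thus $\sup_tE[F_t^p]<\infty$, and $E\sum_t\eta_t^p<\infty$ by \eqref{hull}. So
$\sum_t\eta_t^p<\infty$ a.s., which implies $\Ev$ because $p\le2$.

(c) The function $\Lambda$ is continuous and $\Lambda(1)=\gamma<1$. Hence (b)
applies with $p$ slightly larger than $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}\label{proof:converse}

\begin{proof}
By Theorem \ref{thm:main}, we need only show that $\Ev$ occurs a.s.\ on
$\{x_t\to0\}$. If $\Lambda(2)<1$, then $\Ev$ has probability one by the proof
of Corollary \ref{cor:main}(b). Assume $\Lambda(2)>1$.

We first show that $\beta_tF_t$ is a.s.\ bounded on $\{x_t\to0\}$. Let
$\delta^*_t$ be the vector $\delta_t$ with every $\omega^i_t$ replaced by
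$\omega^*$, and put $\zeta_t=\rho_t\one^TC_t\delta^*_t/n$. Let $s$ be the state
in (ii). Jensen's inequality and Assumption \ref{a:network} give a constant
$c_0>0$ such that
\[
E_t|\zeta_t|\ge E_t|\rho_t\one^T\delta^*_t/n|=2c_0
\qquad\text{on }\{s_t=s\}.
\]
Since $|\zeta_t|\le K$, it follows that $\Pr(|\zeta_t|\ge c_0\mid\F_t)\ge c_0/K$
there. By Lemma \ref{lem:spread} and Theorem \ref{thm:levy}, if $\beta_tF_t$ is
unbounded, then it is a.s.\ unbounded along the times with $|\zeta_t|\ge c_0$.
On the other hand, scale $v$ so that $\Phi v\ge\one$. Then $v^Te_t\ge F_t$ by
\eqref{hull}. If $x_t\to0$, then \eqref{error} gives
\[
\beta_t(v^Te_t)\bigl(\zeta_t+o(1)\bigr)=v^T\avg{R_t}\to0,
\]
which rules out such a sequence of times.

Now let $U_t=\beta_t^2F_t^2h_2(s_t)$, so that $U_{t+1}\le KU_t$. By
\eqref{perron}, $F_{t+1}\ge\gamma\rho_tF_t$, and $\beta_{t+1}/\beta_t\to1$,
there are $\epsilon>0$ and $t_0$ such that $E_tU_{t+1}\ge(1+\epsilon)U_t$ for
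$t\ge t_0$. For an integer $\ell$ exceeding a deterministic bound on $U_{t_0}$,
let $\tau=\inf\{t\ge t_0:U_t>\ell\}$. Summing the increments of the stopped
process gives, for every $T\ge t_0$,
\[
\epsilon\,E\sum_{t_0\le t<\tau\wedge T}U_t\le E\,U_{\tau\wedge T}\le K\ell .
\]
Hence $\sum_tU_t<\infty$ a.s.\ on $\{\tau=\infty\}$. Taking the union over
$\ell$ and using \eqref{hull}, we conclude that $\Ev$ occurs a.s.\ on the event
that $\beta_tF_t$ is bounded.
\end{proof}

\section{Previously Existing Results}\label{existing}

We use two parts of the Perron--Frobenius theorem. An irreducible nonnegative
matrix has a positive right eigenvector for its spectral radius. An irreducible
aperiodic stochastic matrix, acting on row vectors with zero sum, has spectral
radius below $1$. The only other results we quote are the two below, and the
proof of Theorem \ref{thm:main} uses only the first of them.

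\subsection{Robbins--Siegmund Theorem}

\begin{theorem}[\cite{rs}]\label{thm:rs}
Let $X_t$, $\alpha_t$, and $Y_t$ be nonnegative, integrable, and
$\F_t$-measurable, with $E_tX_{t+1}\le(1+\alpha_t)X_t-Y_t$. Then, a.s.\ on
$\{\sum_t\alpha_t<\infty\}$, the sequence $X_t$ has a finite limit and
$\sum_tY_t<\infty$.
\end{theorem}

\subsection{L\'evy's Borel--Cantelli Lemma}

\begin{theorem}[{\cite[Section~12.15]{williams}}]\label{thm:levy}
Let $G_t\in\F_{t+1}$ be events. Almost surely, $G_t$ occurs for infinitely many
$t$ if and only if $\sum_t\Pr(G_t\mid\F_t)=\infty$.
\end{theorem}

\end{document}
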